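# Approximating the range of a quadratic program with bound constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The range of a quadratic form on the box $[-1,1]^n$ is its maximum minus its minimum. Ye proved that it is at least $(4-\pi)/\pi$ times the range of the semi-definite relaxation. We show that the best constant in this inequality lies between $0.481$ and $0.544$. The upper limit comes from an explicit family of matrices. It is below the reciprocal of Grothendieck's constant, so no bilinear example can reach it. The same construction shows that estimating the range within the factor $0.544$ is NP-hard. Assuming the Unique Games Conjecture, the best constant is exactly the threshold for polynomial-time estimation.

**Key words.** Quadratic programming, semi-definite relaxation, Grothendieck constant, hardness of approximation

## 1 Introduction

Let $Q\in\Re^{n\times n}$ be symmetric, let $e$ be the all-ones vector, and consider

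$$\text{(QP)}\qquad \text{Maximize or minimize}\quad q(x):=x^TQx\quad\text{subject to}\quad -e\le x\le e.$$

Write $\bar q$ and $\underline q$ for the two optimal values, and $\bar s$ and $\underline s$ for those of the semi-definite relaxation recalled in Section 2. We study the two ranges and their worst ratio,

$$R:=\bar q-\underline q,\qquad S:=\bar s-\underline s,\qquad \kappa:=\inf_{n,\;Q\ne0}\frac{R}{S}.$$

A *$\rho$-estimate* of the range is a number $r$ with $\rho R\le r\le R$.

Building on Goemans and Williamson [4] and Nesterov [11], Ye [15] rounded the relaxation to a point whose expected value is within $\frac47R$ of $\bar q$. Thus $R$ is the unit in which his error is measured. Part 3 of his Theorem 2 shows that this unit can itself be estimated:

$$\kappa\ge\frac{4-\pi}{\pi}\approx0.273 .$$

Friedland and Lim [3] studied the same ratio for sign vectors, calling the two ranges stretch and spread. By Proposition 1 below, their symmetric Grothendieck inequality gives $\kappa\ge1/\sinh(\pi/2)\approx0.434$.

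The known limits come from two special classes. For $Q\succeq0$ the worst ratio is $2/\pi$, and Briët, Regev and Saket [1] proved that any better constant is NP-hard to achieve. For bilinear forms the worst ratio is $1/K_G$, where $K_G$ is the real Grothendieck constant. Raghavendra and Steurer [13] proved the matching Unique Games hardness. Heilman, Jones and Malavolta [8] recently showed that $1.773\le K_G\le1.7799$, which gives $\kappa<0.565$. This route cannot go much further, since $1/K_G>0.561$ already by Krivine [10].

We show that general quadratic forms are strictly worse than bilinear ones, and we narrow the interval for $\kappa$ from both sides.

- Explicit matrices give $\kappa\le0.5436$ (Theorem 1).
- Computing a $0.544$-estimate of the range is NP-hard (Theorem 2).
- Assuming the Unique Games Conjecture, computing a $\rho$-estimate is NP-hard for every $\rho\in(\kappa,1]$ (Theorem 3).
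- A rounding algorithm gives $\kappa\ge1.512/\pi>0.481$ (Theorem 4).

These results concern the range inequality and not the constant $4/7$. The exact value of $\kappa$ is left open, as is whether $\kappa\ge1/2$.

## 2 Positive Semi-Definite Relaxation

The values $\bar s$ and $\underline s$ are defined by

$$\text{(SDP)}\qquad \text{Maximize or minimize}\quad\langle Q,X\rangle\quad\text{subject to}\quad d(X)\le e,\ X\succeq0,$$

where $d(X)$ is the diagonal of $X$ and $\langle Q,X\rangle=\operatorname{trace}(QX)$. The feasible matrices are the Gram matrices of vectors in the unit ball. Let $\bar X$ be a maximizer and $\underline X$ a minimizer.

**Proposition 1**

1. *$R\le S$. For each fixed $\rho\in(0,\kappa)$, a $\rho$-estimate can be computed in polynomial time from a rational $Q$.*
2. *If $d(Q)=0$, then $\bar q$ and $\underline q$ are attained at sign vectors, and one can take $d(\bar X)=d(\underline X)=e$.*
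3. *The infimum $\kappa$ is unchanged if we require $d(Q)=0$.*

**Proof.** Taking $X=xx^T$ gives $R\le S$. Since $S\ge R\ge\max|q_{ij}|$, semi-definite programming computes $S$ to any fixed relative accuracy. Fix a rational $\rho'\in(\rho,\kappa)$ and compute $S'\in[(\rho/\rho')S,S]$. Then $\rho'S'$ is a $\rho$-estimate.

If $d(Q)=0$, then $q$ is affine in each variable, and raising the diagonal of $X$ does not change $\langle Q,X\rangle$. This proves the second statement.

For the third, replace each variable by the average of $m$ new variables. The four optimal values do not change, because the interval and the unit ball are convex. The diagonal of the new matrix has total absolute value $\sum_j|q_{jj}|/m$, so deleting it changes each optimal value by at most that amount. Let $m\to\infty$. ∎

In particular, $1/\kappa$ is the best constant in the stretch–spread inequality of [3].

We now describe the instances used in Theorems 1 and 2. Let $W$ be a finite set, and let $H$ be a linear space of families $a=(a_w)_{w\in W}$ with $a_w\in\Re^N$. Expectations over finite sets are uniform, and $\|a\|^2:=\mathrm E_w\|a_w\|_2^2$. Call $H$ *$\delta$-flat* if

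$$\mathrm E_w\|a_w\|_\infty\le\delta\|a\|\qquad\text{for all }a\in H.$$

The instance has $n=|W|4^N$ variables

$$f(w,\sigma,\tau)\in[-1,1],\qquad w\in W,\quad\sigma,\tau\in\{-1,1\}^N .$$

With the norm $\|f\|^2=\mathrm Ef^2$, define four orthogonal projections:

- $P_1$ projects onto the functions $a_w^T\sigma$ with $a\in H$;
- $P_2$ projects onto the functions $a_w^T\tau$ with $a\in H$;
- $M_1f=\mathrm E_\tau f$ and $M_2f=\mathrm E_\sigma f$.

The objective is

$$q_H(f):=\big(3\|P_1f\|^2-\|M_1f\|^2\big)-\big(3\|P_2f\|^2-\|M_2f\|^2\big),\tag{1}$$

whose matrix is $Q_H=(3P_1-M_1-3P_2+M_2)/n$. Exchanging $\sigma$ and $\tau$ permutes the variables and reverses the sign of (1). Hence

$$R=2\bar q\quad\text{and}\quad S=2\bar s\qquad\text{for }Q=Q_H.\tag{2}$$

Each bracket in (1) is modeled on the operator of Davie [2] and Reeds [14], also used by Khot and O'Donnell [9]. That operator is the projection onto linear functions minus a multiple of the identity. Identity terms would cancel in (1), so we use the marginals $M_1$ and $M_2$ instead. The price is the positive term $\|M_2f\|^2$. We will control it by showing that the two marginals of a bounded function restrict each other.

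## 3 Gap Analysis

Put $\mu:=1.0872$ and $\psi(t):=2\Phi(t)-1$, where $\Phi$ is the standard normal distribution function.

**Lemma 1** *Let $f:\Omega\times\Omega'\to[-1,1]$ be measurable on a product of probability spaces. Put $u(\omega)=\mathrm E_{\omega'}f$ and $v(\omega')=\mathrm E_\omega f$. For every standard normal variable $\xi$ on $\Omega$,*

$$L:=3(\mathrm E\,u\xi)^2-\mathrm Eu^2+\mathrm Ev^2\le\mu .$$

**Proof.** Replacing $\xi$ by $-\xi$ if necessary, assume $A:=\mathrm E\,u\xi\ge0$. Let $\tilde\omega$ be an independent copy of $\omega$, with corresponding values $\tilde u$ and $\tilde\xi$. For $s,t\in[-1,1]$ we have $st\le1-|s-t|$. Together with Jensen's inequality, this gives

$$\begin{aligned}\mathrm Ev^2&=\mathrm E\,f(\omega,\omega')f(\tilde\omega,\omega')\le1-\mathrm E|u-\tilde u|\\&\le1-\mathrm E\,(u-\tilde u)\operatorname{sign}(\xi-\tilde\xi)=1-2\,\mathrm E\,u\psi(\xi).\end{aligned}\tag{3}$$

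*Case 1: $A\le0.6$.* The variable $\psi(\xi)$ is uniform on $[-1,1]$, and $\mathrm E\,\xi\psi(\xi)=\mathrm E\psi'(\xi)=1/\sqrt\pi$. By (3) and the Cauchy–Schwarz inequality,

$$L\le3A^2+\frac43-\mathrm E\big(u+\psi(\xi)\big)^2\le3A^2+\frac43-\Big(A+\frac1{\sqrt\pi}\Big)^2 .$$

The last expression is convex in $A$ and is below $1.06$ at both $A=0$ and $A=0.6$.

*Case 2: $A>0.6$.* Put

$$\gamma=\sqrt{2/\pi},\qquad U=|\psi(\xi)|,\qquad h=1-u\operatorname{sign}\xi\ge0 .$$

Then $U$ is uniform on $[0,1]$ and $U\le\gamma|\xi|$. Define $z\ge0$ by $\mathrm E\,hU=\gamma^2z^2$. We have

$$A=\gamma-\mathrm E\,h|\xi|\le\gamma(1-z^2),$$

which forces $z<1/2$. Inequality (3) becomes $\mathrm Ev^2\le2\gamma^2z^2$.

Write $t_+=\max(t,0)$. For every $k>0$, since $h\ge0$,

$$u^2+2khU=1+h^2-2h(1-kU)\ge1-(1-kU)_+^2 .$$

Taking expectations gives $\mathrm Eu^2\ge1-2k\gamma^2z^2-1/(3k)$. The supremum over $k$ yields

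$$\mathrm Eu^2\ge1-\frac{4z}{\sqrt{3\pi}} .$$

Combining the three bounds,

$$L\le F(z):=\frac{6-8z^2+6z^4}{\pi}+\frac{4z}{\sqrt{3\pi}}-1 .$$

With $\Delta=z-0.3$, we have the identity

$$F(z)=F(0.3)+F'(0.3)\Delta+\frac{6z^2+3.6z-6.38}{\pi}\,\Delta^2 .$$

Here $F(0.3)<1.08703$ and $|F'(0.3)|<0.019$. For $0\le z\le1/2$ the coefficient of $\Delta^2$ is below $-0.9$. Therefore $F(z)\le1.08703+0.019^2/3.6<\mu$. ∎

To pass from normal variables to sums of signs, we use the mean central limit theorem in Goldstein's form [5]. If $Y_1,\dots,Y_N$ are independent and centered, with variances summing to one, then the distribution function of their sum is within $\sum_i\mathrm E|Y_i|^3$ of $\Phi$ in $L^1(\Re)$.

The quantile coupling attains this $L^1$ distance. Hence, for each $p\in\Re^N$, the space of $\sigma$ can be enlarged to carry a standard normal $\xi$ with

$$\mathrm E\,\big|\,p^T\sigma-\|p\|_2\,\xi\,\big|\le\|p\|_\infty .\tag{4}$$

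Indeed, for $p\neq0$ the theorem gives the bound $\sum_i|p_i|^3/\|p\|_2^2\le\|p\|_\infty$.

**Lemma 2** *If $H$ is $\delta$-flat with $\delta\le1$, then $\bar q(Q_H)\le\mu+9\delta$.*

**Proof.** Let $f$ be feasible, and let $u_w(\sigma)$ and $v_w(\tau)$ be the marginals of $f(w,\cdot,\cdot)$. Define

$$A_w=\Big(\frac{\mu+\mathrm Eu_w^2-\mathrm Ev_w^2}{3}\Big)^{1/2}\in(0,1),\qquad B=(\mathrm E_wA_w^2)^{1/2}.$$

The map from $a$ to the function $a_w^T\sigma$ is an isometry. So there is $a\in H$ with $\|a\|\le1$ and

$$\|P_1f\|=\mathrm E_w\mathrm E_\sigma\,u_w(\sigma)\,a_w^T\sigma .$$

For each $w$, take $\xi_w$ from (4) with $p=a_w$, keeping $\tau$ independent of the enlarged space. Lemma 1 gives $\mathrm E\,u_w\xi_w\le A_w$. Since $|u_w|\le1$,

$$\|P_1f\|\le\mathrm E_w\big(\|a_w\|_2A_w+\|a_w\|_\infty\big)\le B+\delta .$$

As $B\le1$ and $\delta\le1$, it follows that

$$3\|P_1f\|^2\le3B^2+9\delta=\mu+\|M_1f\|^2-\|M_2f\|^2+9\delta .$$

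Substitute this in (1) and drop the term $-3\|P_2f\|^2$. ∎

A single flat subspace of large dimension now gives the gap.

**Theorem 1** *Let $k\ge5$ be odd, $|W|=1$ and $N=k^2$. Split the $N$ coordinates into $k$ blocks of size $k$, and let $H$ consist of the vectors that are constant on each block. Then $Q_H$ satisfies*

$$\frac RS\le\frac{\mu+9/\sqrt k}{2-6/k}.$$

*Consequently $\kappa\le\mu/2=0.5436<1/K_G$.*

**Proof.** The space $H$ is $k^{-1/2}$-flat, so $\bar q\le\mu+9/\sqrt k$ by Lemma 2.

Let $\ell_j(\sigma)$ be the sum of the signs in block $j$, divided by $\sqrt k$. It is nonzero because $k$ is odd. Put $\ell=(\ell_1,\dots,\ell_k)$ and $p=\ell/\|\ell\|_2$. Assign the unit vector $p(\sigma)$ to the variable indexed by $(\sigma,\tau)$. The resulting Gram matrix is feasible for (SDP) and has value $\sum_jq_H(p_j)$.

Each $p_j$ is an odd function of $\sigma$ alone. Thus $M_1p_j=p_j$ and $M_2p_j=P_2p_j=0$. Since $\sum_j\|p_j\|^2=1$,

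$$\bar s\ge2-3\sum_j\|p_j-P_1p_j\|^2 .$$

The $\ell_j$ lie in the image of $P_1$. They are independent, with $\mathrm E\ell_j^2=1$ and $\mathrm E\ell_j^4\le3$. Therefore

$$\sum_j\|p_j-P_1p_j\|^2\le\mathrm E\Big\|p-\frac{\ell}{\sqrt k}\Big\|_2^2=\mathrm E\Big(1-\frac{\|\ell\|_2}{\sqrt k}\Big)^2\le\mathrm E\Big(1-\frac{\|\ell\|_2^2}{k}\Big)^2\le\frac2k .$$

So $\bar s\ge2-6/k$. Apply (2), and then let $k\to\infty$. ∎

## 4 Hardness Analysis

Lemma 2 uses nothing about $H$ except flatness. This lets us combine it with the following result of Briët, Regev and Saket [1].

**Lemma 3** *For each $\delta\in(0,1)$ there is a constant $N$ for which the following problem is NP-hard. Given $W$ and a subspace $H\subseteq(\Re^N)^W$, described by homogeneous equations with coefficients $0,\pm1$, distinguish between these cases:*

(a) *$H$ contains a family in which every $a_w$ is a standard basis vector;*

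(b) *$H$ is $\delta$-flat.*

This is the real version of the reduction in [1, Section 3], applied to the identity map from $\ell_2^N$ to $\ell_\infty^N$. Since $\|\cdot\|_\infty\le\|\cdot\|_4\le\|\cdot\|_2$, that map satisfies the hypotheses of their Theorem 3.1 with their parameters $\eta=1$ and $\tau=\delta/2$. The proof of their Lemma 3.2 gives (a), and their Lemma 3.3 with $\varepsilon=\delta/8$ gives (b).

**Theorem 2** *For rational symmetric $Q$, it is NP-hard to distinguish $R\ge4$ from $R<2.176$. Hence computing a $0.544$-estimate of the range is NP-hard.*

**Proof.** Apply Lemma 3 with $\delta=10^{-5}$. Since $N$ is constant, the rational matrix $Q_H$ can be computed in polynomial time by linear algebra.

In case (a), the function $f=a_w^T\sigma$ takes the values $\pm1$. It satisfies $P_1f=M_1f=f$ and $P_2f=M_2f=0$. Thus $q_H(f)=2$, and $R\ge4$ by (2).

In case (b), Lemma 2 and (2) give $R\le2(\mu+9\delta)<2.176=0.544\cdot4$. ∎

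The exact threshold follows from Raghavendra's theorem [12], which we use in the following form. Fix a finite domain and finitely many two-variable payoff functions with values in $[-1,1]$. An instance asks for the maximum of a weighted average of such payoffs. Its basic relaxation has a vector for each variable and value, and a probability distribution for each constrained pair of variables. Inner products must equal the corresponding probabilities.

Suppose some instance has optimum at most $s$ and relaxed value at least $c$. The theorem states that, under the Unique Games Conjecture, distinguishing optimum at least $c-\eta$ from optimum at most $s+\eta$ is NP-hard for every $\eta>0$. A proof of the conjecture was announced in 2026 (see [7]), but we keep it as an explicit hypothesis.

**Theorem 3** *Assume the Unique Games Conjecture. For every $\rho\in(\kappa,1]$, computing a $\rho$-estimate of the range is NP-hard.*

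**Proof.** By Proposition 1 and continuity, there is a rational $Q$ with $d(Q)=0$, $\sum_{i,j}|q_{ij}|=1$ and $R<\rho S$.

Treat $(x_i,y_i)\in\{-1,1\}^2$ as one variable, and allow the two payoffs $\pm(x_ix_j-y_iy_j)/4$. Every instance of this problem maximizes $(x^TQ'x-y^TQ'y)/4$ for a symmetric $Q'$ with zero diagonal. Its optimum is therefore $R(Q')/4$.

For the instance given by $Q$, let $\bar X$ and $\underline X$ be the Gram matrices of unit vectors $\bar v_i$ and $\underline v_i$. To variable $i$ and value $(\alpha,\beta)$ assign the vector

$$\tfrac14\,(1,\alpha\bar v_i)\otimes(1,\beta\underline v_i).$$

The inner products are $(1+\alpha\alpha'\bar X_{ij})(1+\beta\beta'\underline X_{ij})/16$. For $i\ne j$ they form a probability distribution with uniform marginals. For $i=j$ they equal $1/4$ on equal values and $0$ otherwise. This is a feasible solution of the basic relaxation, with value $S/4$.

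Choose $\eta>0$ with $R/4+\eta<\rho(S/4-\eta)$. A $\rho$-estimate then distinguishes the two cases in Raghavendra's theorem. ∎

## 5 Approximation Analysis

We turn to the lower bound on $\kappa$. The algorithm applies an entrywise sine before rounding, as Krivine [10] does. It also averages over independent noise, a device related to Zwick's outward rotations [16].

Define

$$\Theta(t):=\int_0^t\frac{1.69r^2+0.29r^4+0.07r^6}{\sqrt{1-r^2}}\,dr .$$

With $b=0.975625$, integration gives

$$\Theta(t)=b\arcsin t-t\sqrt{1-t^2}\,\Big(b+\frac{209}{2400}t^2+\frac7{600}t^4\Big).\tag{5}$$

Put

$$\theta_1(t)=0.945\,t+\tfrac14\Theta(t),\qquad\theta_2(t)=\Theta(t),\qquad g_i=\sin\theta_i .$$

Both $\theta_i$ are odd and increasing on $[-1,1]$, with $\theta_i(1)<\pi/2$. On that interval we therefore have

$$\arcsin g_i=\theta_i,\qquad\tfrac45\theta_1(t)-\tfrac15\theta_2(t)=0.756\,t .\tag{6}$$

The constants are chosen so that the next lemma holds. Its proof deforms a contour to find the signs of Taylor coefficients, a method used by Haagerup [6] for the complex Grothendieck constant.

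**Lemma 4** *All Taylor coefficients of $g_1$ and $g_2$ at zero are nonnegative, and both series converge to their functions on $[-1,1]$.*

**Proof.** Write $g_i=\sum_ma_{i,m}t^m$. The even coefficients vanish, $a_{1,1}=0.945$, and $a_{2,1}=0$.

*Degrees up to 21.* For either value of $i$, write $t\theta_i'=\sum_md_mt^m$ and $\cos\theta_i=\sum_mc_mt^m$. Then $c_0=1$ and

$$m\,a_{i,m}=\sum_{k=1}^md_kc_{m-k},\qquad m\,c_m=-\sum_{k=1}^md_ka_{i,m-k}.$$

The $d_m$ are rational and are read off from $(1-t^2)^{-1/2}=\sum_j\binom{2j}{j}4^{-j}t^{2j}$. The recursion gives the following values of $10^5a_{i,m}$, rounded to integers. All are positive.

| $m$ | 3 | 5 | 7 | 9 | 11 | 13 | 15 | 17 | 19 | 21 |
|---|---|---|---|---|---|---|---|---|---|---|
| $i=1$ | 18 | 15 | 15 | 25 | 93 | 105 | 101 | 93 | 84 | 76 |
| $i=2$ | 56333 | 22700 | 12125 | 4486 | 1662 | 602 | 262 | 148 | 104 | 83 |

*Odd degrees $m\ge23$.* The function $\Theta$ is analytic in the plane slit along $(-\infty,-1]$ and $[1,\infty)$, and it is continuous up to each side of the slits. For $x\ge1$,

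$$\Theta(x+\mathrm i0)=\frac{b\pi}2+\mathrm i\,I(x),\qquad I(x)=\int_1^x\frac{1.69r^2+0.29r^4+0.07r^6}{\sqrt{r^2-1}}\,dr .$$

Thus the functions $J_i(x):=\operatorname{Im}g_i(x+\mathrm i0)$ are

$$J_1(x)=\cos\Big(0.945x+\frac{b\pi}8\Big)\sinh\frac{I(x)}4,\qquad J_2(x)=\cos\frac{b\pi}2\,\sinh I(x).$$

Apply Cauchy's formula on the boundary of the slit disk of radius 2. The two slits contribute equally for odd $m$, so

$$a_{i,m}\ge\frac2\pi\int_1^2J_i(x)\,x^{-m-1}dx-2^{-m}\sup_{|t|=2}|g_i(t)| .\tag{7}$$

Recall that $|\sinh(\operatorname{Im}z)|\le|\sin z|\le\cosh(\operatorname{Im}z)$. On $|t|=2$, formula (5) therefore gives

$$|\operatorname{Im}\Theta(t)|\le b\operatorname{arcsinh}2+2\sqrt5\,\Big(b+\frac{209}{600}+\frac{14}{75}\Big)<8.2 .$$

Hence $|g_1|\le\cosh3.94<26$ and $|g_2|\le\cosh8.2<1821$ on this circle. The same bound shows that $0\le I(x)\le I(2)<8.2$ on $[1,2]$. For $x\ge1.02$ we also have $I(x)\ge2.05\operatorname{arccosh}x>0.4$.

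The cosine in $J_1$ is positive on $[1,1.25]$, exceeds $0.14$ on $[1,1.1]$, and is at least $-(x-1.25)$ for $x\ge1.25$. Also $\sinh2.05<4$. So $J_1\ge0$ on $[1,1.25]$, $J_1\ge0.014$ on $[1.02,1.1]$, and $J_1(x)\ge-4(x-1.25)$ on $[1.25,2]$. By (7),

$$a_{1,m}\ge\frac2{\pi m}\Big(0.014\,(1.02^{-m}-1.1^{-m})-\frac{5\cdot1.25^{-m}}{m-1}\Big)-26\cdot2^{-m}.\tag{8}$$

Since $\cos(b\pi/2)>0.038$, we have $J_2\ge0$ on $[1,2]$ and $J_2\ge0.015$ on $[1.02,2]$. By (7),

$$a_{2,m}\ge\frac{0.03}{\pi m}\,(1.02^{-m}-2^{-m})-1821\cdot2^{-m}.\tag{9}$$

At $m=23$, the right sides of (8) and (9) exceed $1.5\cdot10^{-4}$ and $4\cdot10^{-5}$, respectively. After multiplication by $m\cdot1.02^m$, each has one constant positive term, and its negative terms shrink as $m$ grows. Both are therefore positive for all $m\ge23$.

Finally, the coefficients are nonnegative and $g_i(t)\to g_i(1)$ as $t\uparrow1$. They consequently sum to $g_i(1)$, which gives convergence at the endpoints. ∎

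The lemma provides two rounding rules. Write a feasible $X$ as $DCD$, where $D=\operatorname{diag}(\sqrt{X_{11}},\dots,\sqrt{X_{nn}})$, $C\succeq0$ and $d(C)=e$. If $X_{jj}=0$, take the off-diagonal entries in row and column $j$ of $C$ to be zero.

Square brackets denote entrywise application of a function. By Lemma 4 and the Schur product theorem, $g_i[C]\succeq0$. *Rule $i$* draws a centered normal vector $\zeta$ with covariance $g_i[C]$ and returns the feasible point

$$\hat x_j=\sqrt{X_{jj}}\;\psi\Big(\frac{\zeta_j}{\sqrt{1-g_i(1)}}\Big),\qquad j=1,\dots,n.$$

Denote $\mathrm E\,\hat x\hat x^T$ by $Z_i(X)$.

**Lemma 5** *For every feasible $X$,*

$$\tfrac45Z_1(X)-\tfrac15Z_2(X)=\frac{1.512}{\pi}\,X .$$

**Proof.** Let $\eta$ and $\eta'$ be centered normal variables of variance $1-g_i(1)$, independent of each other and of $\zeta$. For all $j$ and $k$, including $j=k$,

$$\mathrm E\,\hat x_j\hat x_k=\sqrt{X_{jj}X_{kk}}\;\mathrm E\,\operatorname{sign}(\zeta_j+\eta)\operatorname{sign}(\zeta_k+\eta').$$

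The two arguments are jointly normal, with unit variances and correlation $g_i(C_{jk})$. By the hyperplane rounding formula [4], the last expectation equals $\frac2\pi\arcsin g_i(C_{jk})$. Thus $Z_i(X)=\frac2\pi D\,\theta_i[C]\,D$, and (6) completes the proof. ∎

Each point in the final algorithm draws on both optimal solutions of the relaxation.

**Theorem 4** *Let $x^+$ be obtained by applying Rule 1 to $\bar X$ with probability $4/5$, and Rule 2 to $\underline X$ otherwise. Define $x^-$ in the same way with $\bar X$ and $\underline X$ exchanged. Then*

$$\mathrm E\,q(x^+)-\mathrm E\,q(x^-)=\frac{1.512}{\pi}\,(\bar s-\underline s).$$

*Consequently $\kappa\ge1.512/\pi>0.481$.*

**Proof.** The left side equals

$$\big\langle Q,\tfrac45Z_1(\bar X)-\tfrac15Z_2(\bar X)\big\rangle-\big\langle Q,\tfrac45Z_1(\underline X)-\tfrac15Z_2(\underline X)\big\rangle ,$$

so the identity follows from Lemma 5. Both points are feasible, and hence the left side is at most $R$. ∎

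Friedland and Lim [3] define $K_\Gamma$ as the least constant such that

$$\max(\bar s,-\underline s)\le K_\Gamma\max(\bar q,-\underline q)$$

for all real symmetric $Q$. They prove $K_G\le K_\Gamma\le\sinh(\pi/2)\approx2.302$. Our results improve both bounds.

**Corollary 1** *$K_G<1.839<K_\Gamma<2.078$.*

**Proof.** Theorem 1 and (2) give $K_\Gamma\ge2/\mu>1.839$. For feasible $X$ we have $|\langle Q,Z_i(X)\rangle|\le\max(\bar q,-\underline q)$, so Lemma 5 gives $K_\Gamma\le\pi/1.512<2.078$. ∎

The upper bound in Corollary 1 uses interior points of the box. It does not apply to the companion constant of [3], in which all variables have modulus one.
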